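# Minimax-Optimal Leader Learning and Follower Protection under a Preservation Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

In a leader–follower game (LFG) with policy recommendation, a preservation constraint obliges the leader to recommend her estimate of the follower's quantal response. For linear LFGs with horizon $H$, dimension $d$, and $T$ episodes, the best known bounds are $\widetilde O(H^2d^{3/2}\sqrt T)$ for absolute leader regret, $\widetilde O(Hd\sqrt T)$ for cumulative preservation violation and reward gap, and $O(Hd^2\log^2T)$ for criterion gap. We improve all four with one algorithm and prove matching lower bounds. For rationality $\eta$, recommendation sensitivity $\tau$, and a fixed number of follower actions, the first three minimax rates for large $T$ are, up to logarithms,
$$(1+\eta\tau)dH^{3/2}\sqrt T,\qquad \eta\tau H\sqrt{dT},\qquad \tau\min\{\eta,1\}H\sqrt{dT}.$$
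For the criterion gap we determine the leading constant: its minimax value is $(\frac12+o(1))\eta\tau^2H(d-1)\log T$. The algorithm obeys the estimated preservation constraint in every episode, while the lower bounds allow arbitrary recommendations.

## 1 Introduction

A leader who recommends a policy can shift a boundedly rational follower away from the response she would otherwise choose. Anonymous (2026) proposed a preservation constraint to limit this influence when the follower's reward is hidden. Their algorithm PROM learns the quantal Stackelberg equilibrium (QSE) with sublinear absolute regret, cumulative preservation violation (CPV), reward gap (RG), and criterion gap (CG).

Their negative result concerns leaders who pursue a relaxed benchmark, so it does not show whether these rates are necessary. We therefore ask: *How much must each player lose while the follower's reward is being learned? Can one leader attain all of these minima at once?* We determine the leading terms and show that they are compatible.

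**Challenges and contributions.**

1. **Optimal follower protection.** The recommendation must be a quantal response for a single admissible parameter, which excludes general mixture predictors. We use an online Newton update that reweights poorly explored contexts. One potential inequality gives both a confidence ellipsoid for planning and the sharp cumulative prediction error.
2. **Optimal absolute regret.** Variance-weighted planning calls for rare updates, whereas our estimator changes in every episode. Moreover, the executed response can outperform the benchmark. We cache value functions, choose commitments with the current estimate, and control Bellman gaps of both signs.
3. **Matching lower bounds.** A leader can offset a poor commitment by steering, so difficulty in finding the best commitment does not imply large absolute regret. We use the difficulty of estimating the benchmark value instead. A second construction treats the follower's three losses.

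### 1.1 Related work

**Learning against quantal followers.** Our model and criteria are those of Anonymous (2026), whose Theorem 6.1 we strengthen. That work builds on Chen et al. (2023). Without recommendations, Zhang (2026) proves that $dH^{3/2}\sqrt T$ is the minimax leading regret rate, also using variance-sensitive response bounds. That algorithm does not need $\eta$, and its additive cost is polynomial in $\eta$ for finite state spaces and a fixed number of follower actions. We obtain neither feature. The factor $1+\eta\tau$ and the follower's three losses have no counterpart in that setting.

**Linear reinforcement learning.** Our planner uses value-class covering (Jin et al., 2020), determinant doubling (Abbasi-Yadkori et al., 2011), and the total-variance method (Azar et al., 2017). Monotone variance-weighted value iteration with a reference–advantage decomposition is due to He et al. (2023). Zhao et al. (2026) apply the decomposition to squared values and obtain the additive term $d^5H^4$, which also appears here. We absorb variance-estimation errors through the capped weights that He et al. (2022) use for corruptions; see also Zhou & Gu (2022).

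**Online estimation and lower bounds.** Our estimator adapts the online Newton step (Hazan et al., 2007). Faury et al. (2022) treat poorly explored logistic contexts separately, and Zhang & Sugiyama (2023) construct online multinomial confidence sets. The CG converse follows the method of Rissanen (1984) and Merhav & Feder (1995). The regret converse uses the moment-matching priors of Lepski et al. (1999) and Cai & Low (2011). A recent preprint (arXiv:2612.11476) applies such priors to adaptive value estimation in linear bandits on the cube. Our construction rests on the same phenomenon, which we prove directly for logit responses with leader-controlled offsets.

## 2 Preliminaries and Problem Formulation

Write $\operatorname{osc}f=\max f-\min f$, $\operatorname{sd}$ for standard deviation, and $\mathrm{Trun}_I$ for projection onto an interval $I$. The symbol $\lesssim$ hides universal constants.

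### 2.1 Linear leader–follower games

An episodic LFG has a countable state space $\mathcal S$, finite action sets $\mathcal A,\mathcal B$, an initial distribution $\rho_0$, and kernels $P_h$ for $h\in[H]$. The leader and follower have deterministic rewards $u_h,r_h\in[0,1]$. For known features $\phi_h(s,a,b)\in\mathbb R^d$ of norm at most one, with $d\ge2$,
$$u_h=\langle\phi_h,\vartheta_h\rangle,\qquad r_h=\langle\phi_h,\theta_h^*\rangle,\qquad P_h(s'\mid\cdot)=\langle\phi_h,\mathbf m_h(s')\rangle .$$
The unknown coefficients satisfy $\|\vartheta_h\|_2\le B_\vartheta$ and $\sum_{s'}\|\mathbf m_h(s')\|_2\le B_P$. The parameter $\theta_h^*$ lies in a known compact convex set $\Theta_h$ of diameter at most $B_\Theta$, all of whose elements give rewards in $[0,1]$. The leader knows $B_0:=1+B_\vartheta+B_P+B_\Theta$.

For a function $U$ of $(s,a,b)$ and $p\in\Delta(\mathcal A)$, put $U^p(s,b):=\sum_ap(a)U(s,a,b)$.

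### 2.2 Quantal response and executed response

The coefficients $\eta,\tau>0$ are known. Set $\lambda:=1+\eta\tau$, $\varepsilon:=\eta/\lambda$, and $\kappa:=\tau\varepsilon=1-1/\lambda$. The *quantal response* (QR) to a commitment $p$ and the *executed response* (ER) to $p$ and a full-support recommendation $y$ are
$$\mu^p_{\theta,h}(b\mid s)\propto e^{\eta\langle\phi_h^p(s,b),\theta\rangle},\qquad \nu_h^{p,y}(b\mid s)\propto y(b)^\kappa e^{\varepsilon r_h^p(s,b)} .$$
Each QR probability is at least $m_0:=e^{-\eta}/|\mathcal B|$.

## 3 The Preservation Constraint and the QSE Benchmark

A pair $(p,y)$ satisfies the preservation constraint at $(h,s)$ for $\theta\in\Theta_h$ if $y=\mu^p_{\theta,h}(\cdot\mid s)$. In this case let $f(b):=\varepsilon\langle\phi_h^p(s,b),\theta_h^*-\theta\rangle$ and $y_{[v]}\propto ye^{vf}$. Since $\kappa\eta=\eta-\varepsilon$,
$$\nu_h^{p,y}=y_{[1]}=\mu^p_{\kappa\theta+(1-\kappa)\theta_h^*,h},\qquad \mu^p_{\theta_h^*,h}=y_{[\lambda]},\qquad \operatorname{osc}f\le2\varepsilon. \tag{1}$$
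This is the interpolation identity of Anonymous (2026, Proposition M.4).

The QSE benchmark is $J^*=\mathbb E_{\rho_0}W_1^*$, where $W^*_{H+1}=0$ and
$$U_h^*=u_h+P_hW^*_{h+1},\qquad W_h^*(s)=\max_p\ \mathbb E_{b\sim\mu^p_{\theta_h^*,h}(\cdot\mid s)}(U_h^*)^p(s,b).$$

## 4 Online Learning Protocol and Objectives

Before episode $t$, the leader announces Markov policies $(\pi^t,y^t)$. At each state, actions are drawn independently from $\pi^t$ and the ER $\nu^t$. The leader sees states, both actions, and her own rewards. The *estimated preservation constraint* requires
$$y_h^t(\cdot\mid s)=\mu^{\pi_h^t(\cdot\mid s)}_{\hat\theta_h^t,h}(\cdot\mid s)\quad\text{for all }h,s, \tag{2}$$
where $\hat\theta_h^t\in\Theta_h$ is the estimate used to choose $\pi^t$.

Let $\mathbb E^t$ condition on the history before episode $t$. Let $J^t$ be the leader's conditional expected return and $\mu^t$ the true QR to $\pi^t$. With responses evaluated at the visited state $s_h^t$, the four criteria are
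$$\mathrm{Reg}^{\rm abs}(T)=\sum_t|J^*-J^t|,\qquad \mathrm{CPV}(T)=\sum_{t,h}\mathbb E^t\,\mathrm{TV}(\nu_h^t,\mu_h^t),$$
$$\mathrm{RG}(T)=\sum_{t,h}\mathbb E^t\big|(\mathbb E_{\mu_h^t}-\mathbb E_{\nu_h^t})r_h^{\pi^t}\big|,\qquad \mathrm{CG}(T)=\frac1\eta\sum_{t,h}\mathbb E^t\,\mathrm{KL}(\nu_h^t\|\mu_h^t).$$

## 5 Learning under the Estimated Preservation Constraint

Given $T$ and $\delta\in(0,1)$, define
$$\ell_0:=\log\frac{edH}\delta,\qquad \ell:=\ell_0+\log T,\qquad \iota:=\log\frac{100dHTB_0\lambda(1+\eta)}\delta,$$
$$\gamma:=\frac1{40}\sqrt{\ell_0/\ell},\qquad R:=\sqrt{d\iota/\gamma},\qquad \beta:=100\sqrt{d\iota}.$$

### 5.1 Reweighted online Newton estimation

Start from any $\hat\theta_h^1\in\Theta_h$ and $V_h^1=B_0^{-2}I$. For a context $(s,p)$, let $x(b):=\varepsilon\phi_h^p(s,b)$ and $y_h^{t,p}:=\mu^p_{\hat\theta_h^t,h}(\cdot\mid s)$. Define a covariance and two widths, all functions of $(s,p)$:
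$$\Gamma_h^t:=\operatorname{Cov}_{y_h^{t,p}}[x],\qquad \rho_h^t:=\sqrt{\operatorname{Tr}((V_h^t)^{-1}\Gamma_h^t)},\qquad D_h^t:=\max_{b,b'}\|x(b)-x(b')\|_{(V_h^t)^{-1}} .$$
In the update below, they are evaluated at the visited context $(s_h^t,\pi_h^t(\cdot\mid s_h^t))$.

Call $(t,h)$ *local* if $\lambda RD_h^t\le\gamma$, and then set $\chi_h^t=c_h^t=1$. Otherwise set
$$\chi_h^t=\bar\chi:=\frac{e^{-4\varepsilon}}{4B_0\sqrt\gamma},\qquad c_h^t=\bar c:=e^{-2\varepsilon}\bar\chi .$$
With $\xi_h^t:=x(b_h^t)-\mathbb E_{y_h^t}x$, the update is
$$V_h^{t+1}=V_h^t+c_h^t\Gamma_h^t,\qquad \hat\theta_h^{t+1}=\operatorname*{argmin}_{\theta\in\Theta_h}\big\|\theta-\hat\theta_h^t-\chi_h^t(V_h^{t+1})^{-1}\xi_h^t\big\|_{V_h^{t+1}}. \tag{3}$$
The factor $e^{-4\varepsilon}$ keeps exponentials out of the confidence radius. The slowly growing factor $\gamma^{-1/2}$ keeps nonlocal rounds out of the leading term of CG.

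### 5.2 Variance-weighted optimistic value iteration

Write $\phi_h^i$ for the observed feature. For weights $w_h^i$ specified below, let
$$\Lambda_h^t:=(HB_0)^{-2}I+\sum_{i<t}w_h^i\phi_h^i(\phi_h^i)^\top,\qquad \hat\omega_h^t[W]:=(\Lambda_h^t)^{-1}\sum_{i<t}w_h^i\phi_h^iW(s_{h+1}^i).$$
Let $\hat\vartheta_h^t$ be the same regression with the leader's rewards as targets.

Episode $1$ is an *update episode*. A later episode is one if some $\det V_h^t$ or $\det\Lambda_h^t$ has more than doubled since the previous update. Let $k(t)$ be the last update episode up to and including $t$.

For $U$ with values in $[0,H]$, define the response bonus
$$\mathsf b_h^k[U](s,p):=2\lambda R\,\rho_h^k(s,p)\operatorname{sd}_{y_h^{k,p}}\!\big(U^p(s,\cdot)\big)+H\big(\lambda RD_h^k(s,p)\big)^2 .$$
At an update $k$, set $\hat W^k_{H+1}=0$ and compute backward
$$\begin{aligned}
\hat U_h^k&:=\mathrm{Trun}_{[0,H]}\Big(\phi_h^\top\big(\hat\vartheta_h^k+\hat\omega_h^k[\hat W^k_{h+1}]\big)+2\beta\|\phi_h\|_{(\Lambda_h^k)^{-1}}\Big),\\
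\hat W_h^k(s)&:=\min\Big\{\hat W_h^{\rm old}(s),\ \max_p\Big[\mathbb E_{y_h^{k,p}}(\hat U_h^k)^p+\mathsf b_h^k[\hat U_h^k](s,p)\Big]\Big\}.
\end{aligned}\tag{4}$$
Here $\hat W_h^{\rm old}$ comes from the previous update and is initially $H$. In every episode, with $k=k(t)$, the commitment uses the current estimate:
$$\pi_h^t(\cdot\mid s)\in\operatorname*{argmax}_p\Big[\mathbb E_{y_h^{t,p}}(\hat U_h^k)^p+2\mathsf b_h^k[\hat U_h^k](s,p)\Big]. \tag{5}$$
As for PROM, we assume exact statewise maximization with a fixed measurable selection.

Finally, let $\psi_1(z)=z$ and $\psi_2(z)=z^2/(2H)$. With $\phi=\phi_h^t$ and $k=k(t)$, the variance estimate and weight are
$$\begin{aligned}
\hat v_h^t&:=\mathrm{Trun}_{[H,H^2]}\Big(2H\phi^\top\hat\omega_h^k[\psi_2\circ\hat W^k_{h+1}]-\big(\mathrm{Trun}_{[0,H]}\phi^\top\hat\omega_h^k[\hat W^k_{h+1}]\big)^2\Big),\\
w_h^t&:=\min\big\{1/\hat v_h^t,\ \alpha/\|\phi\|_{(\Lambda_h^t)^{-1}}\big\}.
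\end{aligned}\tag{6}$$
The deterministic cap $\alpha$ is given in (11).

**Algorithm 1: Policy Recommendation with Online Newton Estimation and Optimism (PRONTO).** For $t=1,\dots,T$:

1. If $t$ is an update episode, compute (4).
2. Announce $\pi^t$ from (5) and $y^t$ from (2), and play the episode.
3. Apply (3) and (6) at every step.

## 6 Theoretical Results

### 6.1 Learning and preservation guarantees

Put $\Xi:=B_0|\mathcal B|\lambda^2e^{7\eta}$. In the next theorem, $\widetilde O$ hides only universal constants and powers of $\iota$, while $O$ hides constants depending on $\eta,\tau,B_0,|\mathcal B|$.

**Theorem 6.1 (Joint upper bounds).** *PRONTO satisfies (2) in every episode. In every linear LFG and for every $T\ge1$, with probability at least $1-\delta$,*
$$\begin{aligned}
\mathrm{Reg}^{\rm abs}(T)&=\widetilde O\big((1+\eta\tau)dH^{3/2}\sqrt T+d^5H^4+\Xi d^2H^3\big),\\
\mathrm{CPV}(T)&=\widetilde O\big(\eta\tau H\sqrt{dT}+\Xi d^2H\big),\\
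\mathrm{RG}(T)&=\widetilde O\big(\tau\min\{\eta,2+\log|\mathcal B|\}H\sqrt{dT}+\Xi d^2H\big),\\
\mathrm{CG}(T)&\le\tfrac12\eta\tau^2H(d-1)\log T+O\big(Hd\sqrt{\ell_0\ell}\big).
\end{aligned}$$
*On the same event, $\mathrm{CG}(T)=O(Hd\ell)$ and $\mathrm{RG}(T)\le\mathrm{CPV}(T)=O(H\sqrt{dT\ell})$. The bounds on CPV, RG, and CG hold for any commitment rule combined with (2) and (3).*

No bound depends on $|\mathcal S|$ or $|\mathcal A|$. The leading terms compare with those of PROM as follows, for fixed $\eta,\tau,B_0,|\mathcal B|$.

| Criterion | PROM | PRONTO |
|---|---|---|
| Absolute regret | $\widetilde O(H^2d^{3/2}\sqrt T)$ | $\widetilde O(H^{3/2}d\sqrt T)$ |
| CPV and RG | $\widetilde O(Hd\sqrt T)$ | $O(H\sqrt{dT\ell})$ |
| CG | $O(Hd^2\ell^2)$ | $O(Hd\ell)$ |

The leading coefficients for PROM are exponential in $\eta$, while those in Theorem 6.1 are at most linear.

**Remark 6.2 (Short runs).** For small $T$, the additive regret terms can exceed PROM's bound. One can then run PROM's planner with our estimator. Its regret analysis uses the estimator only through inequality (94) of Anonymous (2026), which bounds the error in the norm of $I+\varepsilon^{-2}\sum_{i<t}\Gamma_h^i$. Since $c_h^i\ge e^{-6\varepsilon}/B_0$, Lemma B.2 gives that inequality with squared radius $B_\Theta^2+B_0e^{6\varepsilon}R^2/\varepsilon^2$. For fixed problem parameters, this variant keeps the $\widetilde O(H^2d^{3/2}\sqrt T)$ regret bound and has all our follower guarantees.

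### 6.2 Unavoidable losses

**Theorem 6.3 (Lower bounds).** *There is a universal $c>0$ with the following property. Fix $\eta,\tau>0$, $d\ge4$, $H\ge1$, and $\zeta\in(0,1)$, and let $T$ be sufficiently large in terms of these parameters. Consider any randomized leader who knows everything except $\theta^*$ and may use arbitrary full-support recommendations. Each statement below holds in some linear LFG with $|\mathcal B|=2$ and $B_0\le9$.*

*(a) $\mathbb E\,\mathrm{Reg}^{\rm abs}(T)\ge c(1+\eta\tau)dH^{3/2}\sqrt{T/\log T}$.*

*(b) $\mathbb E\,\mathrm{CPV}(T)\ge c\,\eta\tau H\sqrt{dT}$ and $\mathbb E\,\mathrm{RG}(T)\ge c\,\tau\min\{\eta,1\}H\sqrt{dT}$.*

*(c) With probability at least $1-\zeta$, $\mathrm{CG}(T)\ge\frac{1-\zeta}2\eta\tau^2H(d-1)\log T$.*

With $\delta=1/T$, the first three bounds of Theorem 6.1 hold in expectation and match (a) and (b) up to logarithms. For fixed $\delta$, part (c) shows that the minimax $(1-\delta)$-quantile of CG is $(\frac12+o(1))\eta\tau^2H(d-1)\log T$. The dimension is $d-1$ because linear transitions put the constant function in the feature span, and constant reward shifts do not affect responses. Optimality of the regret refers to arbitrary finite leader action sets: part (a) uses $2^{d-3}$ actions.

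## 7 Conclusion

One leader can attain the optimal leading terms for her own regret and for all three losses of the follower. Allowing recommendations outside the estimated preservation constraint does not improve these terms. We have not closed the logarithmic gaps in the three square-root rates, and we do not claim that the additive terms are optimal. The planner still requires known behavioral coefficients and a statewise optimization oracle.

## A Auxiliary Inequalities

The three lemmas in this section are standard.

**Lemma A.1 (Tilting).** *Let $y_{[v]}\propto ye^{vf}$ on a finite set.*

*(a) $y_{[v]}\le e^{|v-v'|\operatorname{osc}f}y_{[v']}$. The same factor compares variances and covariance matrices under these two distributions.*

*(b) The derivative of $v\mapsto\mathbb E_{y_{[v]}}U$ is $\operatorname{Cov}_{y_{[v]}}(U,f)$. Its second derivative is at most $(\operatorname{osc}U)(\operatorname{osc}f)^2/4$ in absolute value.*

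*(c) $\mathrm{KL}(y_{[1]}\|y_{[\lambda]})=\int_1^\lambda(\lambda-v)\operatorname{Var}_{y_{[v]}}(f)\,dv$.*

*Proof.* The log-ratio in (a) has oscillation $|v-v'|\operatorname{osc}f$ and cannot be positive everywhere. For variances, use $\operatorname{Var}U=\min_z\mathbb E(U-z)^2$. Differentiation gives (b), with second derivative $\mathbb E[(U-\mathbb EU)(f-\mathbb Ef)^2]$. Part (c) is Taylor's formula for $v\mapsto\log\mathbb E_ye^{vf}$. □

**Lemma A.2 (Freedman-type bounds).** *Let $X_i$ be bounded and adapted, and let $\mathbb E_i$ condition on the past. Fix $x,\varrho>0$ with $\varrho X_i\le1$. With probability at least $1-e^{-x}$, for all $n$,*
$$\sum_{i\le n}X_i\le\sum_{i\le n}\big(\mathbb E_iX_i+\varrho\,\mathbb E_iX_i^2\big)+x/\varrho .$$
*If $X_i\in[0,M]$ and $\zeta\in(0,1)$, each of the following holds with that probability for all partial sums:*
$$\sum X_i\le2\sum\mathbb E_iX_i+Mx,\qquad (1-\zeta)\sum\mathbb E_iX_i\le\sum X_i+Mx/\zeta. \tag{7}$$

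*Proof.* Since $e^z\le1+z+z^2$ for $z\le1$, the process $\exp\sum_i(\varrho X_i-\varrho\mathbb E_iX_i-\varrho^2\mathbb E_iX_i^2)$ is a supermartingale. Apply Ville's inequality. For (7), use $X_i$ with $\varrho=1/M$ and $-X_i$ with $\varrho=\zeta/M$. □

**Lemma A.3 (Potentials).** *Let $A_1\succ0$, $A_{t+1}=A_t+X_t$ with $X_t\succeq0$, and $L=\log(\det A_{n+1}/\det A_1)$. Then*
$$\sum_{t\le n}\operatorname{Tr}(A_{t+1}^{-1}X_t)\le L,\qquad \sum_{t\le n}\min\{1,\operatorname{Tr}(A_t^{-1}X_t)\}\le2L,\qquad A_{n+1}\preceq e^LA_1 .$$

*Proof.* If $z_j$ are the eigenvalues of $A_t^{-1}X_t$, the log-determinant increases by $\sum_j\log(1+z_j)$. This is at least $\sum_jz_j/(1+z_j)$ and at least $\frac12\min\{1,\sum_jz_j\}$. Finally, the eigenvalues of $A_1^{-1}A_{n+1}$ are at least one and have product $e^L$. □

## B Response Estimation and Follower Protection

This section allows any commitment rule. Fix a step $h$ and omit its index. Define
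$$\delta':=\frac{\delta}{100H}\ge e^{-\iota},\qquad \mathcal L(n):=\log\big(1+\varepsilon^2B_0^2n/\sqrt\gamma\big),\qquad \bar n:=8\Xi d^2\iota^2\gamma^{-3}.$$
Since $40\le\gamma^{-1}\le40\sqrt{\min\{T,\iota\}}$, we have $\mathcal L(T)\le2\iota$, $R=\widetilde O(\sqrt d)$, and $\bar n=\widetilde O(\Xi d^2)$.

**Lemma B.1 (Widths).** *On every sample path,*
$$\log\frac{\det V^{T+1}}{\det V^1}\le(d-1)\mathcal L(T),\qquad m_0(D^t)^2\le2(\rho^t)^2,\qquad \sum_{t\ \rm local}(\rho^t)^2\le4d\iota,$$
*and at most $\bar n$ rounds are nonlocal.*

*Proof.* The vector $\sum_{s'}\mathbf m_h(s')$ has inner product one with every feature. It is therefore nonzero and lies in the kernel of every $\Gamma^t$. Hence $V^{T+1}-V^1$ has rank at most $d-1$. Its trace is at most $\varepsilon^2T/\sqrt\gamma$, which proves the first claim.

For $b\ne b'$ and $\bar x=\mathbb E_{y^t}x$, in the $(V^t)^{-1}$ norm,
$$(\rho^t)^2\ge m_0\big(\|x(b)-\bar x\|^2+\|x(b')-\bar x\|^2\big)\ge\tfrac{m_0}2\|x(b)-x(b')\|^2 .$$
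This proves the second claim.

Lemma A.3 gives $\sum_t\min\{1,c^t(\rho^t)^2\}\le4d\iota$. In a local round, $c^t=1$ and $\rho^t\le D^t\le1$. In a nonlocal round, $c^t\ge e^{-6\varepsilon}/B_0$ and $D^t>\gamma/(\lambda R)$, so the summand is at least $e^{-6\varepsilon}m_0\gamma^2/(2B_0\lambda^2R^2)$. The last two claims follow. □

Let $\Phi_t:=\|\hat\theta^t-\theta^*\|^2_{V^t}$ and $q_t:=\|\hat\theta^t-\theta^*\|^2_{\Gamma^t}$, and put
$$\Psi:=1+(1+2\gamma)(d-1)\mathcal L(T)+\frac{d\,\mathcal L(\min\{\bar n,T\})}{\sqrt\gamma}+\frac{\log(1/\delta')}\gamma .$$
Then $\Psi\le R^2(2.2\gamma+2\sqrt\gamma+\frac12)\le R^2$.

**Lemma B.2 (Confidence and prediction).** *With probability at least $1-\delta'$, for all $n\le T$,*
$$\Phi_{n+1}+(1-11\gamma)\sum_{t\le n,\ \rm local}q_t+\frac{\bar c}2\sum_{t\le n,\ \rm nonlocal}q_t\le\Psi\le R^2. \tag{8}$$

*Proof.* Let $f(b)=\langle x(b)-\mathbb E_{y^t}x,\theta^*-\hat\theta^t\rangle$. Under $y^t$, it has mean zero and variance $q_t$. Projection onto $\Theta$ is nonexpansive, so
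$$\Phi_{t+1}\le\Phi_t+c^tq_t+X_t,\qquad X_t:=-2\chi^tf(b^t)+(\chi^t)^2\|\xi^t\|^2, \tag{9}$$
where $\|\xi^t\|$ is the $(V^{t+1})^{-1}$ norm. Let $\mathbb E_t$ condition on the history through $s_h^t$, which determines $V^{t+1}$. Put $l_t:=c^t\operatorname{Tr}((V^{t+1})^{-1}\Gamma^t)$. If $\operatorname{osc}f\le o$, then (1) and Lemma A.1 give
$$\mathbb E_tf(b^t)=\int_0^1\operatorname{Var}_{y_{[v]}}(f)\,dv\ge e^{-o}q_t,\qquad \mathbb E_tf(b^t)^2\le e^oq_t,\qquad \mathbb E_t\|\xi^t\|^2\le e^ol_t/c^t .$$
Suppose that $\Phi_t\le R^2$.

*Local rounds.* Here $\operatorname{osc}f\le RD^t\le\gamma/\lambda\le\gamma$ and $\|\xi^t\|\le\gamma$. Thus $\gamma X_t\le1$ and $\mathbb E_tX_t^2\le8e^\gamma q_t+2\gamma^2e^\gamma l_t$. Consequently,
$$\begin{aligned}c^tq_t+\mathbb E_tX_t+\gamma\mathbb E_tX_t^2&\le(1-2e^{-\gamma}+8\gamma e^\gamma)q_t+e^\gamma(1+2\gamma^3)l_t\\&\le-(1-11\gamma)q_t+(1+2\gamma)l_t .\end{aligned}$$

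*Nonlocal rounds.* Here $|f|\le\operatorname{osc}f\le2\varepsilon$ and $\|\xi^t\|\le2\varepsilon B_0$. Since $\sqrt\gamma\,\bar\chi\varepsilon B_0=\varepsilon e^{-4\varepsilon}/4\le1/(16e)$, we have $\gamma X_t\le1$ and $2\gamma\bar\chi^2\|\xi^t\|^2\le1$. Therefore
$$\mathbb E_tX_t\le-2\bar cq_t+\bar\chi e^{4\varepsilon}l_t,\qquad \gamma\mathbb E_tX_t^2\le8\gamma\bar\chi e^{4\varepsilon}\bar cq_t+\bar\chi e^{4\varepsilon}l_t .$$
Using $\bar\chi e^{4\varepsilon}\le1/(4\sqrt\gamma)$ and $2\sqrt\gamma\le1/2$ gives
$$c^tq_t+\mathbb E_tX_t+\gamma\mathbb E_tX_t^2\le-\tfrac12\bar cq_t+l_t/\sqrt\gamma .$$

*Summation.* Lemmas A.3 and B.1 give $\sum_tl_t\le(d-1)\mathcal L(T)$. Deleting the local summands from $V^{t+1}$ can only increase $l_t$. Applying Lemma A.3 to the remaining matrices gives $\sum_{t\ \rm nonlocal}l_t\le d\,\mathcal L(\min\{\bar n,T\})$.

Apply Lemma A.2 with $\varrho=\gamma$ and $x=\log(1/\delta')$ to $X_t\mathbf 1\{\Phi_t\le R^2\}$. On its event, summing (9) proves (8) whenever $\Phi_1,\dots,\Phi_n\le R^2$. Since $\Phi_1\le1$, induction proves (8) for all $n$. □

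**Proof of the follower bounds in Theorem 6.1.** Write $\mathrm{KL}_t:=\mathrm{KL}(\nu^t\|\mu^t)$ at the visited state. By (1), $\mathrm{KL}_t\le2\eta$. On the event of Lemma B.2, $\lambda\operatorname{osc}f$ is at most $\gamma$ in local rounds and at most $2\eta$ in all rounds. Since $\lambda-1=\eta\tau$, Lemma A.1 gives
$$\mathrm{KL}_t\le\tfrac12\eta^2\tau^2q_t\cdot\begin{cases}e^\gamma,&t\text{ local},\\ e^{2\eta},&t\text{ nonlocal}.\end{cases} \tag{10}$$

*Criterion gap.* By (8) and (10),
$$\sum_t\mathrm{KL}_t\le\tfrac12\eta^2\tau^2\max\Big\{\frac{e^\gamma}{1-11\gamma},\frac{2e^{2\eta}}{\bar c}\Big\}\Psi .$$
The second entry is $O(\sqrt\gamma)$, so the inequality $z\le1+z^2$ bounds the maximum by $1+O(\gamma)$. Also,
$$\mathcal L(T)\le\log T+O(1+\log\ell),\qquad \mathcal L(\bar n)=O(\ell_0+\log\ell),\qquad \log(1/\delta')=O(\ell_0).$$
Each of $\gamma\ell$, $\ell_0/\gamma$, and $(\ell_0+\log\ell)/\sqrt\gamma$ is $O(\sqrt{\ell_0\ell})$. Hence $\Psi\le(d-1)\log T+O(d\sqrt{\ell_0\ell})$.

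By (7), outside an event of probability $\delta'$,
$$(1-\gamma)\sum_t\mathbb E^t\mathrm{KL}_t\le\sum_t\mathrm{KL}_t+2\eta\gamma^{-1}\log(1/\delta').$$
Summing over $h$ and dividing by $\eta$ proves the CG bound. Bounded rewards, Pinsker's inequality, and Cauchy–Schwarz then give $\mathrm{RG}\le\mathrm{CPV}\le\sqrt{HT\eta\,\mathrm{CG}/2}=O(H\sqrt{dT\ell})$.

*Preservation violation and reward gap.* In a local round, (10) gives $\mathrm{TV}(\nu^t,\mu^t)\le\eta\tau\sqrt{q_t}$. Writing $r$ for the follower's expected reward vector, Lemma A.1 also gives
$$|(\mathbb E_{\mu^t}-\mathbb E_{\nu^t})r|\le\int_1^\lambda|\operatorname{Cov}_{y_{[v]}}(r,f)|\,dv\le e^\gamma\eta\tau\operatorname{sd}_{\mu^t}(r)\sqrt{q_t}.$$
Now $\eta r-\log\mu^t$ is constant. Under $\mu^t$, the nonnegative variable $-\log\mu^t(b)$ exceeds $\log|\mathcal B|+z$ with probability at most $e^{-z}$. Thus $\eta\operatorname{sd}_{\mu^t}(r)\le\min\{\eta,2+\log|\mathcal B|\}$.

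By (8), $\sum_{t\ \rm local}\sqrt{q_t}\le R\sqrt{2T}$. Nonlocal rounds add at most $\bar n$ to each realized sum. Apply (7) with $\zeta=1/2$ and $x=\iota$ to the two sums, and add over $h$. The events used in this section fail with total probability at most $4H\delta'$. □

## C Bellman Confidence, Optimism, and Absolute Regret

Throughout this section, assume that (8) holds at every step. Since $w_h^t\le1$, the log-determinant of each $\Lambda_h^t$ grows by at most $2d\iota$. Lemma B.1 gives the same bound for $V_h^t$. There are therefore at most $7dH\iota$ updates. For $k=k(t)$, Lemma A.3 gives
$$V_h^k\preceq V_h^t\preceq2V_h^k,\qquad \Lambda_h^k\preceq\Lambda_h^t\preceq2\Lambda_h^k .$$

### C.1 Covering and calibration

**Lemma C.1 (Cover).** *There is a universal $K_1\ge176$ for which the following holds with $N:=K_1d^3H\iota^2$. For each $h$, a deterministic set $\mathcal N_h$ of at most $e^N$ functions $\mathcal S\to[0,H]$ approximates every possible $\hat W_h^k$ within $1/T$ in sup norm.*

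*Proof.* The maximum over $p$ in (4) is determined by four parameters: the vector $\hat\vartheta_h^k+\hat\omega_h^k[\hat W_{h+1}^k]$, the estimate $\hat\theta_h^k\in\Theta_h$, and the two inverse matrices. The vector has norm at most $2T(HB_0)^2$, and the matrices lie between $0$ and $(HB_0)^2I$. These ranges and all coefficients in (4) are at most $e^{K\iota}$, where $K$ denotes a universal constant that may increase below.

Perturb the parameters within these ranges by $\epsilon\le1$. Then $\hat U$ changes by at most $\epsilon+2\beta\sqrt\epsilon$, and the fitted QR changes by at most $\eta\epsilon$ in $\ell_1$. The mean and variance of $\hat U^p$, and the quantities $\rho^2$ and $D^2$, each change by at most $e^{K\iota}\sqrt\epsilon$. The objective thus changes by at most $e^{K\iota}\epsilon^{1/4}$, uniformly in $(s,p)$.

Hence the maxima have a $1/T$-cover of log-size $\lesssim d^2\iota$. Each $\hat W_h^k$ is the minimum of $H$ and at most $7dH\iota$ such functions. Taking minima is nonexpansive, which proves the claim. □

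For a universal $K_2\ge16$ chosen in Lemma C.3, set
$$\begin{gathered}
Z^\circ:=(\beta+\lambda R)\sqrt{d\iota H^3T}+(\beta+\lambda R)^2d\iota H^3+H^2\bar n,\\
\bar Z:=K_2\big(Z^\circ+H^3d^2\iota^2N\big),\qquad \alpha:=\sqrt{\frac{d\iota}{HN\bar Z}} .
\end{gathered}\tag{11}$$

### C.2 Optimism

Let $\omega_h[W]:=\sum_{s'}\mathbf m_h(s')W(s')$. For $W:\mathcal S\to[0,H]$, let $\epsilon_h^i(W):=W(s_{h+1}^i)-\langle\phi_h^i,\omega_h[W]\rangle$ be the transition noise. The normal equations and $\|\omega_h[W]\|_2\le HB_0$ give
$$\|\hat\omega_h^k[W]-\omega_h[W]\|_{\Lambda_h^k}\le1+\Big\|\sum_{i<k}w_h^i\phi_h^i\epsilon_h^i(W)\Big\|_{(\Lambda_h^k)^{-1}},\qquad \|\hat\vartheta_h^k-\vartheta_h\|_{\Lambda_h^k}\le1. \tag{12}$$
Call update $k$ *accurate at step $h$* if $\|\hat\omega_h^k[W]-\omega_h[W]\|_{\Lambda_h^k}\le\beta$ for $W=\psi_j\circ\hat W^k_{h+1}$, $j=1,2$. Call it *accurate* if this holds at every step.

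**Lemma C.2 (Response bonus and optimism).** *Let $k=k(t)$.*

*(a) For any $(s,p)$ and $[0,H]$-valued $U$, the means of $U^p$ under $y_h^{t,p}$, under the true QR, and under the ER to $(p,y_h^{t,p})$ are each within $\mathsf b_h^k[U](s,p)$ of its mean under $y_h^{k,p}$.*

*(b) If all earlier updates are accurate and update $k$ is accurate at steps $h,\dots,H$, then*
$$\hat W_h^k\ge W_h^*,\qquad U_h^*\le\hat U_h^k\le u_h+P_h\hat W^k_{h+1}+4\beta\|\phi_h\|_{(\Lambda_h^k)^{-1}} .$$

*Proof.* By (1), the three distributions are QRs for parameters on the segment from $\theta_h^*$ to $\hat\theta_h^t$. By (8) and $V_h^k\preceq V_h^t$, this segment lies within $2R$ of $\hat\theta_h^k$ in the $V_h^k$ norm. Each distribution is thus proportional to $y_h^{k,p}e^f$, where
$$\operatorname{sd}_{y_h^{k,p}}(f)\le2\lambda R\rho_h^k(s,p),\qquad \operatorname{osc}f\le2\lambda RD_h^k(s,p). \tag{13}$$
Taylor's formula and Lemma A.1(b) prove (a).

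For (b), use induction over updates and backward over steps. Accuracy and (12) give the upper bound on $\hat U_h^k$, as well as $\hat U_h^k\ge\min\{H,u_h+P_h\hat W^k_{h+1}\}\ge U_h^*$. By (a), the maximum in (4) is at least $W_h^*$. By induction, so is $\hat W_h^{\rm old}$. □

### C.3 The cumulative error

For $k=k(t)$, define at the visited state, commitment, and actions
$$\begin{aligned}
C_h^t&:=\min\{H,\mathsf b_h^k[\hat U_h^k]\}+\min\{H,\mathsf b_h^k[U_h^*]\}+\min\{H,\beta\|\phi_h^t\|_{(\Lambda_h^k)^{-1}}\},\\
G_h^t&:=P_h|\hat W^k_{h+1}-W^*_{h+1}|,\qquad v_h^t:=\operatorname{Var}_{P_h}(W^*_{h+1}),\\
\bar v_h^t&:=v_h^t+\operatorname{Var}_{\nu_h^t}\big((U_h^*)^{\pi^t}\big)+\operatorname{Var}_{\nu_h^t}\big((\hat U_h^k)^{\pi^t}\big).
\end{aligned}$$
Let $S_n:=\sum_{t\le n}\sum_h\mathbb E^tC_h^t$ and $Z_n:=S_n+H^3\iota$.

Assume from now on that both inequalities in (7) hold, with $\zeta=1/2$ and $x=\iota$, for the sequences $\sum_hC_h^t\le3H^2$, $\sum_h\bar v_h^t\le H^3$, and $G_h^t\le H$ for each $h$. This fails with probability at most $6H\delta'$.

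**Lemma C.3 (Cumulative error).** *If all updates through episode $n$ are accurate, then $\mathrm{Reg}^{\rm abs}(n)\le4\bar Z$ and, for each $h$,*
$$\sum_{t\le n}G_h^t\le8\bar Z,\qquad \sum_{t\le n}[v_h^t-\hat v_h^t]_+\le44H\bar Z .$$

*Proof.* All sums over episodes run to $n$.

*Bellman gaps.* In episode $t$, let $\Delta_h:=(\hat W_h^k-W_h^*)(s_h^t)\ge0$ and $g_h:=W_h^*(s_h^t)-\mathbb E_{\nu_h^t}(U_h^*)^{\pi^t}$. Telescoping gives $J^*-J^t=\sum_h\mathbb E^tg_h$. By Lemma C.2(a), (4), and (5),
$$\hat W_h^k(s_h^t)\le\mathbb E_{y_h^t}(\hat U_h^k)^{\pi^t}+2\mathsf b_h^k[\hat U_h^k]\le\mathbb E_{\nu_h^t}(\hat U_h^k)^{\pi^t}+4\mathsf b_h^k[\hat U_h^k].$$
Since $W_h^*\ge\mathbb E_{\mu_h^t}(U_h^*)^{\pi^t}$, we also have $[-g_h]_+\le\min\{H,2\mathsf b_h^k[U_h^*]\}$. Combining these bounds with Lemma C.2(b) and $|g_h|=g_h+2[-g_h]_+$ yields
$$\mathbb E^t(\Delta_h+|g_h|)\le\mathbb E^t(4C_h^t+\Delta_{h+1}).$$
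Since $\mathbb E^tG_h^t=\mathbb E^t\Delta_{h+1}$, summation gives
$$\mathrm{Reg}^{\rm abs}(n)\le\sum_{t,h}\mathbb E^t|g_h|\le4S_n,\qquad \sum_t\mathbb E^tG_h^t\le4S_n. \tag{14}$$
By (7), it follows that
$$\sum_{t,h}C_h^t\le3Z_n,\qquad \sum_tG_h^t\le8Z_n. \tag{15}$$

*Variances.* Let $Y_h:=u_h(s_h^t,a_h^t,b_h^t)+W^*_{h+1}(s^t_{h+1})\in[0,H]$. Its conditional mean given $s_h^t$ is $W_h^*(s_h^t)-g_h$. Hence
$$\mathbb E^t\operatorname{Var}(Y_h\mid s_h^t)\le\mathbb E^t\big[W^*_{h+1}(s^t_{h+1})^2-W_h^*(s_h^t)^2+2H+2H|g_h|\big].$$
By the law of total variance, the left side bounds the expected sum of the first two terms of $\bar v_h^t$. By Lemma C.2(b), $0\le\hat U_h^k-U_h^*\le\min\{H,4C_h^t+G_h^t\}$ at the visited actions. Thus
$$\mathbb E^t\bar v_h^t\le3\,\mathbb E^t\operatorname{Var}(Y_h\mid s_h^t)+2H\,\mathbb E^t(4C_h^t+G_h^t).$$
Summing and using (14) and (7) gives $\sum_{t,h}\bar v_h^t\lesssim H^2(T+Z_n)$.

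By accuracy, the expression inside the outer truncation in (6) is within $4H\beta\|\phi_h^t\|_{(\Lambda_h^k)^{-1}}$ of $\operatorname{Var}_{P_h}(\hat W^k_{h+1})$. That variance is within $4HG_h^t$ of $v_h^t$. Truncation is 1-Lipschitz and has range $[H,H^2]$, so
$$|\hat v_h^t-\max\{H,v_h^t\}|\le4H(C_h^t+G_h^t).$$
With (15), this gives
$$\sum_t[v_h^t-\hat v_h^t]_+\le44HZ_n,\qquad \sum_{t,h}\hat v_h^t\lesssim H^2(T+Z_n). \tag{16}$$

*Transition bonuses.* Abbreviate $z=\|\phi_h^t\|_{(\Lambda_h^t)^{-1}}$ and $w=w_h^t$. Lemma A.3 gives $\sum_{t,h}\min\{1,wz^2\}\le4Hd\iota$, so at most $4Hd\iota$ pairs have $wz^2>1$. By (6), $z\le\sqrt{\hat v_h^t\,wz^2}+wz^2/\alpha$. By Cauchy–Schwarz and (16), the third terms of $C_h^t$ therefore sum to
$$\lesssim H^2d\iota+\beta\sqrt{d\iota H^3(T+Z_n)}+\beta Hd\iota/\alpha .$$

*Response bonuses.* Nonlocal pairs contribute at most $2H^2\bar n$. For a local pair, $D_h^k\le\sqrt2D_h^t$, so the oscillation in (13) is at most $3\gamma$. Lemma A.1(a) then gives $\rho_h^k\le2\rho_h^t$. It also bounds standard deviations under $y_h^{k,\pi^t}$ by twice those under $\nu_h^t$. By Lemma B.1, both response bonuses are
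$$\lesssim\lambda R\rho_h^t\sqrt{\bar v_h^t}+H\lambda^2R^2(\rho_h^t)^2/m_0 .$$
Their sum over local pairs is $\lesssim\lambda R\sqrt{d\iota H^3(T+Z_n)}+H^2\bar n$.

*Closing the bound.* The second inequality in (7) now yields
$$Z_n\lesssim(\beta+\lambda R)\sqrt{d\iota H^3(T+Z_n)}+H^2\bar n+H^3\iota+\beta Hd\iota/\alpha .$$
Absorbing the term in $\sqrt{Z_n}$ gives $Z_n\le K_0(Z^\circ+\beta Hd\iota/\alpha)$, where $K_0$ is universal and independent of $K_2$. By (11), the right side is at most $K_0(K_2^{-1}+100K_2^{-1/2})\bar Z$. Choose $K_2$ so that this is at most $\bar Z$. The lemma follows from (14)–(16). □

### C.4 Uniform Bellman confidence

**Lemma C.4 (Accuracy).** *Outside a further event of probability $4H\delta'$, every update is accurate.*

*Proof.* Let $\mathcal V$ be a $\frac12(1+T)^{-1/2}$-net of the Euclidean ball of radius $HB_0$, with $|\mathcal V|\le e^{d\iota}$. For a step $h$ and $z\in\mathcal V$, put
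$$\varpi_i:=w_h^i\langle z,\phi_h^i\rangle\,\mathbf 1\{\|z\|_{\Lambda_h^i}\le2\}.$$
This coefficient is known before $s^i_{h+1}$ is drawn, and $|\varpi_i|\le2\alpha$ by (6). For all $h$, $z$, $j\in\{1,2\}$, and $W\in\mathcal N_{h+1}$, with $\mathcal N_{H+1}=\{0\}$, apply Lemma A.2 to the martingale differences
$$\begin{aligned}
X_i&:=\varpi_i\epsilon_h^i(\psi_j\circ W^*_{h+1}),&&\varrho=\sqrt{d\iota},\quad x=2d\iota,\\
X_i'&:=\varpi_i\big[\epsilon_h^i(\psi_j\circ W)-\epsilon_h^i(\psi_j\circ W^*_{h+1})\big],&&\varrho=N/\sqrt{d\iota},\quad x=2N .
\end{aligned}$$
These choices are allowed because $|X_i|\le2\alpha H$, $|X_i'|\le4\alpha H$, and $\bar Z\ge16H^3d^2\iota^2N$. The total failure probability is at most $4He^{-d\iota}\le4H\delta'$.

Use induction over updates $k$ and backward over $h$. Lemma C.3 applies to the episodes before $k$. Lemma C.2(b) and the minimum in (4) give
$$W^*_{h+1}\le\hat W^k_{h+1}\le\hat W^{k(i)}_{h+1}\qquad(i<k). \tag{17}$$
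Let $\Sigma:=\sum_{i<k}w_h^i\phi_h^i\epsilon_h^i(\psi_j\circ\hat W^k_{h+1})$. Since $(HB_0)^{-2}I\preceq\Lambda_h^k\preceq(1+T)I$, approximating the maximizing direction gives $z\in\mathcal V$ with
$$\|z\|_{\Lambda_h^k}\le2,\qquad \|\Sigma\|_{(\Lambda_h^k)^{-1}}\le2\langle z,\Sigma\rangle .$$
For this $z$, the indicators equal one for all $i<k$. Choose $W\in\mathcal N_{h+1}$ within $1/T$ of $\hat W^k_{h+1}$.

Both $\psi_j$ are 1-Lipschitz on $[0,H]$, and $w_h^i\hat v_h^i\le1$. Hence Lemma C.3 and (17) give
$$\sum_{i<k}\mathbb E_iX_i^2\le\sum_{i<k}\varpi_i^2\hat v_h^i+4\alpha^2\sum_{i<k}[v_h^i-\hat v_h^i]_+\le4+\frac{176d\iota}N\le5,$$
$$\sum_{i<k}\mathbb E_i(X_i')^2\le4\alpha^2H\sum_{i<k}\Big(G_h^i+\frac1T\Big)\le\frac{36d\iota}N .$$
Therefore $\sum_{i<k}X_i\le7\sqrt{d\iota}$ and $\sum_{i<k}X_i'\le38\sqrt{d\iota}$. Replacing $W$ by $\hat W^k_{h+1}$ costs at most $4\alpha\le2\sqrt{d\iota}$. Thus $\|\Sigma\|_{(\Lambda_h^k)^{-1}}\le94\sqrt{d\iota}$, and (12) proves accuracy at step $h$. □

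**Completion of the proof of Theorem 6.1.** Lemmas C.3 and C.4 give $\mathrm{Reg}^{\rm abs}(T)\le4\bar Z$. By (11) and $\lambda^2\le\Xi$,
$$\bar Z=\widetilde O\big(\lambda dH^{3/2}\sqrt T+d^5H^4+\Xi d^2H^3\big).$$
The events of Sections B and C fail with total probability at most $14H\delta'<\delta$. □

## D Proofs of the Lower Bounds

Let $\mathcal B=\{\pm1\}$ and $\sigma(x)=1/(1+e^{-x})$. The logit of the ER is $\kappa$ times the logit of the recommendation plus $\varepsilon$ times the follower's reward difference. Bernoulli laws with logits $x,x'$ have KL divergence $\frac12\sigma'(x'')(x-x')^2\le(x-x')^2/8$ for some $x''$ between $x$ and $x'$. Their log-likelihood ratio is at most $|x-x'|$ in absolute value.

Asymptotic notation in this section refers to $T\to\infty$ and is uniform over leaders.

### D.1 Absolute regret

**Proof of Theorem 6.3(a).** *The game.* Let $n=d-3$ and $\mathcal A=\{\pm1\}^n$, and identify $\mathbb R^n$ with the last $n$ coordinates of $\mathbb R^d$. There is a waiting state $\mathsf w$, a decision state $\mathsf x$, and two absorbing states $\mathsf g,\mathsf o$. Set
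$$\phi(\mathsf w,\cdot)=\frac{e_1}{\sqrt2},\quad \phi(\mathsf g,\cdot)=\frac{e_2}{\sqrt2},\quad \phi(\mathsf o,\cdot)=\phi(\mathsf x,a,-1)=\frac{e_3}{\sqrt2},\quad \phi(\mathsf x,a,+1)=\frac{e_2+a/\sqrt n}{\sqrt2},$$
$$\mathbf m(\mathsf x)=\tfrac{\sqrt2}He_1,\quad \mathbf m(\mathsf w)=\sqrt2\big(1-\tfrac1H\big)e_1,\quad \mathbf m(\mathsf g)=\vartheta=\sqrt2e_2,\quad \mathbf m(\mathsf o)=\sqrt2e_3 .$$
The initial state is $\mathsf x$ with probability $1/H$ and $\mathsf w$ otherwise. Define
$$L:=2\lceil\log T\rceil,\qquad r_0:=\varepsilon^{-1}\sqrt{HL/T},\qquad \Delta:=r_0/4 .$$
Let $\Theta_h$ consist of the vectors $(e_1+e_2+e_3)/\sqrt2+\sqrt{2n}\,z_h$ with $z_h\in[-\Delta,\Delta]^n$. For large $T$ we have $\varepsilon r_0\le1$ and $n\Delta\le1/2$. The game is then admissible with $B_0\le1+5\sqrt2$.

Under any policy, $\mathsf x$ is visited at step $h$ with probability $p_h=H^{-1}(1-1/H)^{h-1}\in[1/(eH),1/H]$. There the follower's reward difference is $\langle a,z_h\rangle$. The leader's return is $H-h+1$ if $b=+1$ and zero otherwise. Thus
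$$J^*(z)=\sum_hp_h(H-h+1)\,\sigma(\eta\|z_h\|_1).$$

*Two priors.* For every even $L\ge2$, there are probability measures on $[-1,1]$ whose moments agree through order $L$ and whose means of $|x|$ differ by at least $c_0/L$, with $c_0>0$ universal. This is Lemma 1 of Cai & Low (2011), combined with Bernstein's theorem that the best degree-$L$ uniform approximation of $|x|$ has error of order $1/L$.

Scale these measures by $\Delta$ and take their products over the $nH$ coordinates. Write $\mathbb E_0,\mathbb E_1$ for the prior expectations, with $\mathbb E_1$ having the larger mean of $|x|$. Since $|\sigma(x)-\frac12-\frac x4|\le|x|^3/48$ and $\sum_hp_h(H-h+1)\ge H/(2e)$,
$$\mathbb E_1J^*-\mathbb E_0J^*\ge\frac{c_0H\eta n\Delta}{8eL}-\frac{H(\eta n\Delta)^3}{24}\gtrsim\frac{\lambda dH^{3/2}}{\sqrt{T\log T}} \tag{18}$$
for large $T$.

*The leader's return is nearly the same under both priors.* Fix the leader's random seed, and let $F(z)$ be the expected average realized return over the $T$ episodes. It is a finite sum over transcripts. Fix all coordinates except one coordinate of $z_h$, and let that coordinate range over the complex disc of radius $r_0$.

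It enters a transcript's probability only at step-$h$ visits to $\mathsf x$. The corresponding factors are $\sigma(\pm(x+\mathrm iv))$ with $x,v$ real and $|v|\le\varepsilon r_0\le1$, so they are holomorphic near the disc. Since $|1+e^{x+\mathrm iv}|\ge(1+e^x)\cos(v/2)$,
$$|\sigma(x+\mathrm iv)|+|\sigma(-x-\mathrm iv)|\le\frac1{\cos(v/2)}\le1+\frac{v^2}4 .$$
Summing one episode at a time, the absolute transcript weights total at most $(1+p_h\varepsilon^2r_0^2/4)^T\le e^{L/4}$. Hence $|F|\le He^{L/4}$ on the disc.

By Cauchy's estimates, $F$ differs from its degree-$L$ Taylor polynomial on $[-\Delta,\Delta]$ by at most $He^{L/4}4^{-L}\le H/T^2$. Switching the prior of this coordinate therefore changes the mean of $F$ by at most $2H/T^2$. Switching all coordinates in turn and averaging over the seed gives $|\mathbb E_1F-\mathbb E_0F|\le2nH^2/T^2$.

This is negligible compared with (18). For the seed-averaged $F$, some $z$ thus satisfies $|J^*(z)-F(z)|\gtrsim\lambda dH^{3/2}/\sqrt{T\log T}$. Finally, $\mathbb E\,\mathrm{Reg}^{\rm abs}(T)\ge T|J^*(z)-F(z)|$. □

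### D.2 Follower losses

Let $n=d-1$ and $\mathcal S=[n]$, and give the leader one action and zero reward. Take $\rho_0$ uniform and
$$\phi(s,b)=\frac{e_d+be_s}{\sqrt2},\qquad \mathbf m(s')=\frac{\sqrt2e_d}n,\qquad \theta_h^*=\frac{e_d+\sum_sz_{h,s}e_s}{\sqrt2}.$$
States are independent and uniform, and $r_h(s,b)=(1+bz_{h,s})/2$. Each $z_{h,s}$ ranges over an interval $I\subset[-1,1]$ whose length tends to zero, so $B_0\le9$ for large $T$.

Write $y_h^t(+1\mid s)=\sigma(\eta\hat z^t_{h,s})$ and $\tilde z^t_{h,s}:=\mathrm{Trun}_I(\hat z^t_{h,s})$. The QR has logit $\eta z$ and the ER has logit $\eta z+\eta\kappa(\hat z-z)$. Replacing $\hat z$ by $\tilde z$ can only decrease both $\mathrm{TV}(\nu,\mu)$ and $\mathrm{KL}(\nu\|\mu)$.

**Proof of Theorem 6.3(b).** Let $z_0=\frac12\min\{1,1/\eta\}$, $\Delta=\varepsilon^{-1}\sqrt{n/T}$, and $I=[z_0-\Delta,z_0+\Delta]$. For large $T$, $\Delta\le z_0/2$. Since $\sigma'\ge1/6$ on $[0,1]$, at every context
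$$\mathrm{TV}(\nu,\mu)\ge\eta\kappa|\tilde z-z|/6,\qquad |(\mathbb E_\mu-\mathbb E_\nu)r|=z\,\mathrm{TV}(\nu,\mu)\ge\tfrac{z_0}2\mathrm{TV}(\nu,\mu).$$
We use Assouad's method. Draw the coordinates of $z$ independently and uniformly from the endpoints of $I$. Flipping one coordinate changes the ER logit by $2\varepsilon\Delta$ at $T/n$ visits in expectation. The two transcript laws have KL divergence at most $1/2$, and hence TV distance at most $1/2$.

It follows that $\mathbb E|\tilde z^t_{h,s}-z_{h,s}|\ge\Delta/4$ for all $t,h,s$. The prior mean of CPV is thus at least $TH\eta\kappa\Delta/24=\eta\tau H\sqrt{nT}/24$. Some $z$ attains this mean, and for that $z$ we also have $\mathrm{RG}\ge z_0\mathrm{CPV}/2$. □

**Proof of Theorem 6.3(c).** Take $I=[-\Delta,\Delta]$ with $\Delta=1/\log T$, and define
$$\mathcal D(z):=\frac{\varepsilon^2}{8n}\sum_t\|\tilde z^t-z\|_2^2,\qquad E_z:=\Big\{\mathcal D(z)\le\Big(1-\frac\zeta2\Big)\frac{nH}2\log T\Big\}.$$
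Since $\kappa=\tau\varepsilon$, the Bernoulli KL formula gives $\mathrm{CG}\ge4\sigma'(\eta\Delta)\eta\tau^2\mathcal D(z)$. Here $4\sigma'(\eta\Delta)\to1$. Writing $\mathbb P_z$ for the law of the transcript and seed, it suffices to find $z$ with $\mathbb P_z(E_z)=o(1)$.

On $E_z$, the average of the $\tilde z^t$ is within $O(\sqrt{\log T/T})$ of $z$. Hence $I^{nH}$ contains a grid of $T^{nH/2-o(1)}$ points whose events $E_z$ are disjoint. Let $\mathbb Q$ be the law under which the follower responds in episode $t$ with reward parameter $\tilde z^t$. This law does not depend on $z$, so some grid point has $\mathbb Q(E_z)\le T^{-nH/2+o(1)}$.

Write $\log(d\mathbb P_z/d\mathbb Q)=\sum_{t,h}X_{t,h}$. At each visit the two logits differ by $\varepsilon(z_{h,s}-\tilde z^t_{h,s})$, so $|X_{t,h}|\le2\varepsilon\Delta$. Under $\mathbb P_z$, condition on the history before each state is drawn. The conditional means of $X_{t,h}$ then sum to at most $\mathcal D(z)$, and the conditional second moments sum to at most $8\mathcal D(z)$.

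Apply Lemma A.2 with $\varrho=\zeta/32$ and $x=\log\log T$. Outside an event of $\mathbb P_z$-probability $1/\log T$,
$$\log\frac{d\mathbb P_z}{d\mathbb Q}\le\Big(1+\frac\zeta4\Big)\mathcal D(z)+\frac{32}\zeta\log\log T .$$
Therefore
$$\mathbb P_z(E_z)\le\frac1{\log T}+T^{(1-\zeta/4)nH/2+o(1)}\,\mathbb Q(E_z)=o(1).\qquad\square$$
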